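# Partial Permutation Invariant Set Functions Below the Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph embedding models encode each neighbor of a node, sum the codes within each node type, and decode the sums. Gui et al. proved that this scheme approximates every continuous partial permutation invariant function. For $N$ neighbors in $\mathbb R^M$, later work showed by a dimension count that codes of length $2MN+1$ suffice. We replace the dimension count by a count of sign changes and obtain shorter codes. If $m$ of the $M$ coordinates tell the neighbors apart, length $(M+m-1)N$ gives an *exact* representation on every compact domain. In particular, $(2M-1)N$ suffices for distinct neighbors. On an arbitrary compact domain, length $2MN-p+1$ gives universal approximation, where $p$ is the least number of distinct neighbors in an input. For neighbors with arbitrary weights, the length drops from $2(M+1)N+1$ to $2MN-1$. The first and last bounds are optimal up to an additive $O(\log N)$ in infinitely many dimensions.

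## 1 Introduction

A node embedding summarizes the neighborhood of a node in one vector. In a graph with $K$ node types, the neighborhood consists of $N_k$ vectors $x_{k,n}\in\mathbb R^{M_k}$ of each type $k$, and the order within a type carries no information. The representation theorem behind the PINE model of Gui et al. [1] says that, on a compact domain, every continuous function with this symmetry is a uniform limit of functions

$$h\Big(\sum_{n=1}^{N_1}g_1(x_{1,n}),\ \dots,\ \sum_{n=1}^{N_K}g_K(x_{K,n})\Big),\qquad g_k:\mathbb R^{M_k}\to\mathbb R^{L_k}. \tag{1}$$

The theorem does not bound the *latent dimensions* $L_k$.

Applying the results of [4, 5] to each type gives $L_k=2M_kN_k+1$. The reason is that a pair of neighborhoods of type $k$ has $2M_kN_k$ parameters, and one more generic equation excludes all collisions. This argument gains nothing from knowing that the neighbors are distinct, or that a few coordinates such as a spatial position already identify them. Those conditions are open, so they do not change the number of parameters. We therefore ask: *can a structured encoder beat the dimension count by an amount proportional to the number of neighbors?*

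We show that it can. Dropping the type index, our results are as follows.

- If $m$ coordinates distinguish the neighbors, then $L=(M+m-1)N$ represents every target exactly, with an encoder that does not depend on the target (Theorem 3.2).
- On any compact domain whose inputs have at least $p$ distinct neighbors, $L=2MN-p+1$ is universal for approximation (Theorem 3.3).
- With arbitrary weights and repetitions, $L=2MN-1$ is universal for approximation (Theorem 3.4).
- The coefficients $M+m-1$ and $2M$ in the first and third results are optimal in infinitely many dimensions (Theorem 4.1).

For example, distinct points of $\mathbb R^3$ need at most $5N$ features rather than $6N+1$. If each point also carries three attributes, the bound falls from $12N+1$ to $8N$, and $8N-O(\log N)$ features are necessary.

**Notations:**

- $\|\cdot\|$ is the maximum norm.
- $\alpha(N)$ is the number of ones in the binary expansion of $N$.
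- $W_1(\mu,\mu')$ is the supremum of $\int u\,d(\mu-\mu')$ over $1$-Lipschitz functions $u$.
- $\operatorname{alt}(F)$ is the greatest length of a subsequence of the real sequence $F$ whose entries are nonzero and alternate in sign.

## 2 Related Work

**Latent Dimension of Set Functions:** Sum decompositions were introduced as a learning model by Zaheer et al. [2]. For $M=1$ the optimal latent dimension is $N$ [3]. For general $M$, Dym and Gortler [4] and Amir et al. [5] obtain $2MN+1$, and [5] obtains $2(M+1)N+1$ for measures with $N$ atoms. Syed, Nambiar and Siegel [7] list $2MN+1$ as the best known upper bound. They prove the lower bound $M(N-1)$ for scalar targets.

**Identifiable Elements:** The closest predecessor of Theorem 3.2 is due to Tabaghi and Wang [6]. They obtain latent dimension $2MN$ when a real-valued identifier labels the elements. Our identifiers are linear but may have any dimension $m$. For $m\le2$, polynomial interpolation in one real or complex variable already gives our bound, and sometimes a better one. The new range is $m\ge3$, where no such interpolation scheme is available.

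**Regular Maps and Sign Changes:** Maps that send any $k$ distinct points to linearly independent vectors are called $k$-regular. Their lower bounds come from Stiefel–Whitney classes of configuration spaces [8–12], and our lower bounds are a direct application of those computations. Buczyński et al. [13] construct such maps by bounding the dimension of a limiting secant variety. We also pass to a limit, but then apply the classical sign rule for Chebyshev systems [15]. We borrow two more classical ideas. One is Prony's recovery of an atomic measure from its moments. The other, familiar from tropical convexity [16], is that ties among generic weights on a bipartite graph form a forest.

## 3 The Proposed Representation

We first fix the setting, and then state the representation theorems and their neural network form.

### 3.1 Partial permutation invariant set functions and keys

An input is a tuple $(X_1,\dots,X_K)$, where $X_k=(x_{k,1},\dots,x_{k,N_k})$ lists vectors of $\mathbb R^{M_k}$. A *domain* $\Omega$ is a compact set of inputs that is closed under reordering each list. A *target* is a continuous map $f:\Omega\to\mathbb R^q$ that is unchanged by these reorderings.

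**Definition 3.1** *[Keys].* A domain has *keys of dimensions* $m_1,\dots,m_K\ge1$ if there are surjective linear maps $\kappa_k:\mathbb R^{M_k}\to\mathbb R^{m_k}$ such that, in every input and for every $k$, the vectors $\kappa_k(x_{k,1}),\dots,\kappa_k(x_{k,N_k})$ are pairwise distinct.

The case $m_k=M_k$ says only that neighbors of the same type are distinct.

### 3.2 The representation theorems

**Theorem 3.2** *[Exact representation with keys].* Suppose that $\Omega$ has keys of dimensions $m_1,\dots,m_K$. There are Lipschitz encoders $g_k$ with

$$L_k=(M_k+m_k-1)N_k$$

such that every target $f$ on $\Omega$ equals (1) for some continuous $h$. If $f$ is Lipschitz, then $h$ can be chosen Lipschitz.

The proof is in Appendix A.2. It also shows that the same encoder separates smaller neighborhoods, as long as their keys obey the same minimum distance. One encoder can therefore serve nodes of different degrees.

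The next theorem applies to every domain, including those with repeated neighbors.

**Theorem 3.3** *[Arbitrary domains].* Let $p_k$ be the least number of distinct vectors in $X_k$ over all inputs in $\Omega$. Every target on $\Omega$ is a uniform limit of functions (1) with continuous $h,g_k$ and

$$L_k=2M_kN_k-p_k+1 .$$

In a graph with weighted edges, the neighborhood of type $k$ is a probability measure $\mu_k=\sum_{n=1}^{N_k}w_{k,n}\delta_{x_{k,n}}$. Zero weights and repeated atoms are allowed.

**Theorem 3.4** *[Weighted neighborhoods].* Let $f$ be continuous on a $W_1$-compact set of such tuples $(\mu_1,\dots,\mu_K)$, with all atoms in a bounded set. Then $f$ is a uniform limit of functions

$$h\Big(\sum_n w_{1,n}g_1(x_{1,n}),\ \dots,\ \sum_n w_{K,n}g_K(x_{K,n})\Big) \tag{2}$$

with continuous $h,g_k$ and $L_k=2M_kN_k-1$.

Equal weights give (1), so $2M_kN_k-1$ also suffices on every unweighted domain. In Theorems 3.3 and 3.4 the encoders depend on the required accuracy, but their lengths do not.

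**Corollary 3.5** *[Neural network form].* Let $\sigma$ be a continuous sigmoidal activation, and let $L_k$ be given by any of the theorems above that applies to $\Omega$. Every scalar target is a uniform limit of networks

$$c^\top\sigma\Big(b+\sum_{k=1}^K U_k\sum_{n=1}^{N_k}\sigma(A_kx_{k,n}+b_k)\Big)\qquad\text{with }\operatorname{rank}U_k\le L_k .$$

This is the architecture of [1], with a rank bound that depends on neither the target nor the accuracy.

## 4 Optimality Study

The following lower bounds allow the encoder to depend on the target and on the accuracy. The decoder need not be continuous.

**Theorem 4.1** *[Lower bounds].* Let $K=1$.

(a) Let $1\le m\le M$. Let $P$ be the least power of two with $P\ge m$, and let $S$ be the largest multiple of $P$ with $S\le M+m-1$. There are a domain with keys of dimension $m$, a target $f$, and $c>0$ such that every function (1) with continuous $g$ and
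$$L<SN-(m-1)\alpha(N)$$
has uniform error at least $c$.

(b) Let $M$ be a power of two. In the setting of Theorem 3.4 there are $f$ and $c>0$ such that every function (2) with continuous $g$ and
$$L<2MN-1-(M-1)\alpha(N)$$
has uniform error at least $c$.

The targets are vector-valued. They can be made scalar by adding a second type with a single scalar neighbor.

The proof is in Appendix B. The table compares the bounds. In its last three rows the optimal coefficient of $N$ is determined exactly.

| Neighborhoods | Upper bound of [4, 5] | Our upper bound | Lower bound |
|---|---|---|---|
| Distinct vectors, $M=2^t+1$ | $2MN+1$ | $(2M-1)N$ | $(2M-2)N-(M-1)\alpha(N)$ |
| Keys, $m=3$, $M=6$ | $12N+1$ | $8N$ | $8N-2\alpha(N)$ |
| Keys, $P$ divides $M+m-1$ | $2MN+1$ | $(M+m-1)N$ | $(M+m-1)N-(m-1)\alpha(N)$ |
| Weighted, $M=2^t$ | $2(M+1)N+1$ | $2MN-1$ | $2MN-1-(M-1)\alpha(N)$ |

## 5 Conclusion and Future Work

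Sum pooling can beat the dimension count by a term linear in the number of neighbors. This holds for distinct neighbors, for neighbors identified by a key, and for weighted neighbors. In the last two settings our bounds are sharp up to a logarithmic term in infinitely many dimensions.

Several problems remain open. For unweighted inputs in which all neighbors may coincide, we improve $2MN+1$ only by two, and only for approximation. For distinct vectors with $M=2^t+1\ge3$, the optimal coefficient lies between $2M-2$ and $2M-1$, and we have not determined it. Finally, our encoders use widely separated scales, so we make no claim about their numerical conditioning.

## Appendix A. Partial permutation invariant maps with short codes

### A.1 Definitions: the encoder, runs and clusters

We treat one type and omit its index. Write a point of $[0,1]^M$ as

$$x=(y,s,a_1,\dots,a_r),\qquad y\in[0,1]^{m-1},\quad s\in[0,1],\quad r=M-m,$$

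and put $a_0=1$. The key of $x$ is $(y,s)$.

**The encoder.** Fix an integer $J\ge1$. Triangulate $[0,1]^{m-1}$ by simplices of diameter at most $1/J$; for $m=1$ this is a single vertex. Label the vertices $v=1,\dots,B$, and let $\psi_v$ be their piecewise linear hat functions. These are nonnegative and sum to one.

For $0\le i\le J$ put $I_i=[(i-1)/J,\,i/J]$, and let $\theta_i(s)$ be the mean of $t\mapsto\mathbf 1[t\le s]$ over $I_i$. On $[0,1]$ we have $\theta_0=1$ and $\sum_{i=1}^J\theta_i(s)=Js$. For $0\le j\le r$ define

$$\varphi_{v,j,i}(x)=\psi_v(y)\,a_j\,\theta_i(s),\qquad \omega(v,j)=mJ\,2^{jB+v},\qquad e(v,j,i)=\omega(v,j)-i .$$

We call $(v,j)$ a *column*. Distinct values of $\omega$ differ by at least $2mJ>J$, so the exponents $e$ are distinct. We identify each triple $(v,j,i)$ with its exponent and list the triples by increasing exponent. Each column is then a consecutive block, read from $i=J$ down to $i=0$. The columns with $j=0$ come first.

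For $0<\eta<1$ the encoder is

$$g_\eta(x)=\sum_e\eta^e\,\varphi_e(x)\,(1,e,e^2,\dots,e^{L-1})\in\mathbb R^L. \tag{3}$$

**Comparing two lists.** Let $X$ and $Y$ be lists of at most $N$ points. Give the entries of $X$ the sign $+1$ and those of $Y$ the sign $-1$. We regard all entries as different *points*, even if their coordinates agree. Put

$$D_e=\sum_z\operatorname{sgn}(z)\,\varphi_e(z),\qquad \lambda=\max_e\eta^e|D_e| .$$

For each point $z$, choose an $(m-1)$-simplex containing $y(z)$ and let $V(z)$ be its set of $m$ vertices. Choose also $i(z)\in\{1,\dots,J\}$ with $s(z)\in I_{i(z)}$.

**Definition A.1** *[Clusters and runs].* Two points are *linked* if their sets $V$ intersect and their indices $i$ differ by at most one. A *cluster* is a connected component of this relation. It is *balanced* if its signs sum to zero.

Fix a vertex $v$, and restrict the link relation to the points with $v\in V(z)$. Its connected components are the *runs at $v$*. Let $i^+(R)$ and $i^-(R)$ be the largest and smallest index in a run $R$. The *stretch* of $R$ consists of the indices $0\le i\le i^+(R)$ that exceed all indices in lower runs at $v$.

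Each run lies in one cluster, and each point lies in exactly $m$ runs. Indices in different runs at $v$ differ by at least two, so the stretch of $R$ contains $i^-(R)-1$. The keys of linked points are within $2/J$ of each other. Hence

$$\text{any two keys in a cluster are at distance less than }4N/J. \tag{4}$$

For a run $R$ at $v$, put

$$D^R_{j,i}=\sum_{z\in R}\operatorname{sgn}(z)\,\varphi_{v,j,i}(z).$$

This is zero for $i>i^+(R)$. For $i<i^-(R)$ it has a constant value, which we denote by $c^R_j$.

### A.2 Proof of Theorem 3.2

The idea is as follows. If (3) had a collision for every $\eta$, the normalized differences would have a limit with more than $L$ alternating signs. The powers of $\eta$ allow us to count these signs one run at a time. A cluster of two points contributes at most $M+m-1$ of them, and unmatched points contribute no more per pair.

#### A.2.1 Limit patterns

Let $\mathcal C$ be a class of pairs $(X,Y)$. A *limit pattern* of $\mathcal C$ is a vector

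$$F=\lim\,(\eta^eD_e/\lambda)_e,$$

taken along a sequence of pairs in $\mathcal C$ and parameters $\eta\to0$ with $\lambda>0$. It satisfies $\|F\|=1$.

**Lemma A.2** *[Sign criterion].* Suppose that every limit pattern of $\mathcal C$ has $\operatorname{alt}(F)\le L$. Then there is $\eta\in(0,1)$ such that

$$\Big\|\sum_{x\in X}g_\eta(x)-\sum_{x\in Y}g_\eta(x)\Big\|\ge\eta\lambda\qquad\text{for all }(X,Y)\in\mathcal C. \tag{5}$$

*Proof.* Otherwise (5) fails for some pair at each term of a sequence $\eta\to0$. These pairs have $\lambda>0$. Divide by $\lambda$ and pass to a convergent subsequence. We obtain a limit pattern with $\sum_eF_eQ(e)=0$ for every polynomial $Q$ of degree less than $L$.

Placing one root at each sign change of $F$ gives a polynomial $Q$ of degree $\operatorname{alt}(F)-1<L$ with $F_eQ(e)>0$ whenever $F_e\ne0$. This is a contradiction. ∎

**Lemma A.3** *[Localization].* Let $R$ be a run at $v$. For $i$ in its stretch and $e=e(v,j,i)$,

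$$|D_e-D^R_{j,i}|\le\eta\,\lambda\eta^{-e}\qquad\text{and}\qquad |D^R_{j,i}|\le2\lambda\eta^{-e}.$$

Moreover, $|D^R_{j,i}|\le2\lambda\eta^{-\omega(v,j)}$ for all $0\le i\le J$.

*Proof.* On the stretch of $R$, lower runs contribute zero to $D_e$, and each higher run $R'$ contributes $c^{R'}_j$. If there are higher runs, the sum of these constants is $D_{e'}$ with $e'=e(v,j,i^+(R)+1)\le e-1$. Since $|D_{e'}|\le\lambda\eta^{-e'}$, the first inequality follows. The second follows from it and $|D_e|\le\lambda\eta^{-e}$. For the last statement, note that every nonzero value of $D^R_{j,\cdot}$ is attained on the stretch, and that $e\le\omega(v,j)$. ∎

Now fix a limit pattern $F$. After passing to a subsequence, the lengths of the lists and all $V(z)$ and $i(z)$ are constant, and hence so are the runs and clusters. The vector $F$ vanishes outside the stretches. By Lemma A.3, on the stretch of $R$ in column $(v,j)$ it is given by

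$$F_e=\lim\eta^eD^R_{j,i}/\lambda .$$

Let $b(R,j)$ be the value of $\operatorname{alt}$ on this part of $F$. Then

$$\operatorname{alt}(F)\le\sum_{R,j}b(R,j). \tag{6}$$

The stretches in the columns $(v,0)$ are disjoint consecutive blocks, so they order the runs. In particular, each cluster has a *last run*.

**Lemma A.4** *[Signs in a cluster].*

(a) Every run satisfies $b(R,0)\le|R|$.

(b) The last run of a balanced cluster satisfies $b(R,0)\le|R|-1$.

(c) Suppose that a cluster is unbalanced, and that its last run is a run at $v$. Then $F$ vanishes at all coordinates after the stretch of that run in column $(v,0)$.

*Proof.* (a) The number $D^R_{0,i}$ is the mean over $I_i$ of

$$H(t)=\sum_{z\in R}\operatorname{sgn}(z)\,\psi_v(y(z))\,\mathbf 1[t\le s(z)].$$

This step function has at most $|R|$ nonzero pieces. Taking means over consecutive intervals, multiplying entries by positive numbers, and taking limits cannot lengthen the longest alternating sequence.

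(b) Since the hat functions sum to one, the sum of $c^{R'}_0$ over all runs $R'$ of a cluster equals the sum of its signs. Here this sum is zero. Every run $R'\ne R$ of the cluster satisfies $|c_0^{R'}|\le2\lambda\eta^{-e'}$ for some $e'$ that precedes the stretch of $R$. Hence $\eta^ec^R_0/\lambda\to0$ throughout that stretch. We may therefore subtract $c_0^R\,\mathbf 1[t\le\min_{z\in R}s(z)]$ from $H$ without changing the limit. This leaves at most $|R|-1$ nonzero pieces.

(c) Let $e^*$ be the last exponent of that stretch. The sum of the $c_0^{R'}$ is now a nonzero integer, so Lemma A.3 gives $1\le C\lambda\eta^{-e^*}$ for a constant $C$. Since $|D_e|\le2N$, we have $\eta^eD_e/\lambda\to0$ for every $e>e^*$. ∎

#### A.2.2 Clusters of two points

Consider a cluster consisting of $x=(y,s,a)\in X$ and $x'=(y',s',a')\in Y$. Write $V=V(x)$ and $V'=V(x')$. The cluster has exactly one run $R_v$ at each $v\in V\cup V'$. Put

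$$d_v=\psi_v(y)-\psi_v(y'),\qquad \beta_v=\min\{\psi_v(y),\psi_v(y')\},$$

$$u_0=s-s',\qquad u_j=a_j-a_j'\quad(1\le j\le r).$$

Let $d_v^+$ and $d_v^-$ be the positive and negative parts of $d_v$. Then

$$D^{R_v}_{j,i}=\big[d_v^+a_j\theta_i(s)-d_v^-a'_j\theta_i(s')\big]+\beta_va_j\big[\theta_i(s)-\theta_i(s')\big]+\beta_v(a_j-a_j')\theta_i(s'). \tag{7}$$

None of the three terms changes sign as $i$ varies. The first is at most $|d_v|$ in absolute value, and the second is at most $J\beta_v|u_0|$. The third vanishes for $j=0$, and is at most $\beta_v|u_j|$ for $j\ge1$.

**Lemma A.5** *[Size of the differences].* For every $\eta\in(0,1)$, every $v\in V\cup V'$ and every $0\le j\le r$,

$$|d_v|\le2\lambda\eta^{-\omega(v,0)},\qquad \beta_v|u_j|\le4\lambda\eta^{-\omega(v,j)} .$$

*Proof.* We combine (7) with the last statement of Lemma A.3. The choice $j=i=0$ gives the bound on $d_v$. Averaging (7) with $j=0$ over $i=1,\dots,J$ gives the bound on $\beta_vu_0$. For $j\ge1$, take $i=0$ and use $\omega(v,0)<\omega(v,j)$. ∎

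**Lemma A.6** *[Cost of a pair].* In a limit pattern, such a cluster contributes at most $M+m-1$ to (6).

*Proof.* Call a quantity $w$ *negligible in column* $(v,j)$ if $\eta^{\omega(v,j)-J}|w|/\lambda\to0$. Negligible terms do not affect $F$ in that column. A quantity that is $O(\lambda\eta^{-\omega'})$, where $\omega'$ belongs to an earlier column, is negligible because $\omega(v,j)-\omega'>J$.

Call $v$ *active* if $d_v$ is not negligible in column $(v,0)$. Call $(v,j)$ an *active edge* if $\beta_vu_j$ is not negligible in column $(v,j)$. Before making these definitions we pass to a subsequence on which the relevant ratios converge in $[0,\infty]$ and the signs of all $d_v$ and $u_j$ are constant.

We first show that the cluster contributes at most the number of active vertices plus the number of active edges. For $j=0$, only the first two terms of (7) are present. If neither $v$ nor $(v,0)$ is active, then $b(R_v,0)=0$. If exactly one is active, the limit does not change sign, so $b(R_v,0)\le1$. If both are active, then $b(R_v,0)\le2$ by Lemma A.4(a). For $j\ge1$, the first two terms are negligible by Lemma A.5. Thus $b(R_v,j)\le1$, and it is zero unless $(v,j)$ is active.

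Let $t=|V\cap V'|$, so that $t\ge1$ and $|V\cup V'|=2m-t$. Since $\sum_vd_v=0$, Lemma A.5 shows that the largest $v\in V\cup V'$ is not active. There are therefore at most $2m-t-1$ active vertices.

Since $\beta_v=0$ outside $V\cap V'$, the active edges form a bipartite graph between $V\cap V'$ and $\{0,\dots,r\}$. For some $c>0$, each active edge eventually satisfies

$$c\,\lambda\eta^{J-\omega(v,j)}\le\beta_v|u_j|\le4\lambda\eta^{-\omega(v,j)}. \tag{8}$$

Suppose that this graph contains a cycle of length $2\ell$. Then $\ell\le m$. Split the cycle into its two perfect matchings $E_1$ and $E_2$. The product of $\beta_v|u_j|$ over $E_1$ equals the product over $E_2$. Applying (8) and letting $\eta\to0$ gives

$$\Big|\sum_{E_1}\omega-\sum_{E_2}\omega\Big|\le\ell J\le mJ .$$

By uniqueness of binary expansions, the left side is a nonzero multiple of $2mJ$. This is impossible, so the graph is a forest on $t+r+1$ vertices and has at most $t+r$ edges.

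The total is at most $(2m-t-1)+(t+r)=M+m-1$. ∎

#### A.2.3 Completion of the proof

*Proof of Theorem 3.2.* Fix a type. After an invertible affine change of coordinates, all its vectors lie in $[0,1]^M$ and the first $m$ coordinates form a key. By compactness there is $\Delta>0$ such that the keys within any one list are at least $\Delta$ apart. Let $\mathcal C$ consist of all pairs of lists of at most $N$ points with this property. Choose $J>4N/\Delta$ and $L=(M+m-1)N$.

By (4), each cluster is either a single point or a pair with one point from each list. Consider a limit pattern with $n$ pairs and $n'$ single points, so that $n'\le2(N-n)$. By Lemma A.6, the pairs contribute at most $(M+m-1)n$ to (6).

If $n'>0$, then $N-n\ge1$. Single points are unbalanced clusters. By Lemma A.4(c), $F$ vanishes in all columns with $j\ge1$, and the last run contributes zero for all but at most one single point. By Lemma A.4(a), the single points together contribute at most

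$$(m-1)n'+1\le(2m-1)(N-n)\le(M+m-1)(N-n).$$

Thus $\operatorname{alt}(F)\le L$ in all cases. Fix an $\eta$ for which (5) holds.

We now bound $\lambda$ from below, with constants that may depend on this $\eta$. If there is a single point $z$, then $\psi_v(y(z))\ge1/m$ for some $v$. Lemma A.3 with $j=i=0$ then bounds $\lambda$ below by a positive constant.

Otherwise the clusters match $X$ with $Y$. Hat functions reproduce affine functions, and $\sum_v\beta_v=1-\frac12\sum_v|d_v|$. Each matched pair therefore satisfies

$$\|y-y'\|\le\sum_v|d_v|,\qquad |u_j|\le\sum_v\beta_v|u_j|+\tfrac12\sum_v|d_v| .$$

By Lemma A.5, $\|x-x'\|\le C\lambda$.

Together with (5), these estimates show that the sum of $g_\eta$ determines the list up to order. For lists of equal length they give

$$\min_\pi\|X-\pi Y\|\le C'\,\Big\|\sum_{x\in X}g_\eta(x)-\sum_{x\in Y}g_\eta(x)\Big\|, \tag{9}$$

where $\pi$ ranges over reorderings.

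Extend $g_\eta$ to a Lipschitz map on $\mathbb R^M$, and repeat the construction for every type. The resulting tuple of sums $\Phi$ is continuous on the compact set $\Omega$, and its fibers are the reordering classes. Hence $f=h\circ\Phi$ for a continuous $h$ on $\Phi(\Omega)$, and Tietze's theorem extends $h$ to the whole latent space. If $f$ is Lipschitz, then (9) makes $h$ Lipschitz on $\Phi(\Omega)$, and we use McShane's extension in each coordinate instead. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.7** *[Approximate decoding].* Let $Z$ be a compact metric space, and let $\Phi:Z\to\mathbb R^L$ and $f:Z\to\mathbb R^q$ be continuous. Suppose that $\|f(z)-f(z')\|<\varepsilon$ whenever $\Phi(z)=\Phi(z')$. Then $\sup_Z\|f-h\circ\Phi\|\le\varepsilon$ for some continuous $h$.

*Proof.* By compactness there is $\rho>0$ such that $\|f(z)-f(z')\|<\varepsilon$ whenever $\|\Phi(z)-\Phi(z')\|<\rho$. Cover $\Phi(Z)$ by finitely many open balls of radius $\rho$ with centers $\Phi(z_l)$. Take continuous functions $\chi_l\ge0$, supported in these balls, that sum to one on $\Phi(Z)$. Then $h=\sum_l\chi_lf(z_l)$ works. ∎

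*Proof of Theorem 3.3.* Fix a type, rescale its vectors into $[0,1]^M$, and use the encoder (3) with $m=M$ and $r=0$. By compactness there is $\Delta>0$ such that every list that occurs has $p$ points at mutual distances at least $\Delta$. Let $\mathcal C$ consist of all pairs of such lists of length $N$, and take any $J>4N/\Delta$.

By (4) there are at least $p$ clusters. By Lemma A.4(b) and (c), the last run of every cluster satisfies $b(R,0)\le|R|-1$, with at most one exception. The possible exception is the unbalanced cluster whose last run comes first. Since $\sum_R|R|=2MN$, Lemma A.4(a) and (6) give

$$\operatorname{alt}(F)\le2MN-(p-1)=L .$$

By Lemma A.2, for a suitable $\eta$, equal sums force $D_e=0$ for all $e$.

Put $\theta_{J+1}=0$. The functions $\psi_v(y)\,(\theta_i(s)-\theta_{i+1}(s))$ form a partition of unity, and each is supported within $1/J$ of one point. Every $1$-Lipschitz function is therefore within $1/J$ of their span. If all $D_e$ vanish, these functions have equal sums over $X$ and $Y$. The empirical probability measures of $X$ and $Y$ are then within $2/J$ in $W_1$.

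A target is a continuous function of the $K$ empirical measures, which range over a compact set, so it is uniformly continuous in them. Choose $J$ large for each type and apply Lemma A.7. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Rescale into $[0,1]^M$ and use the hat functions of Appendix A.1 with $m=M$. Define

$$g(y,s)=\sum_{v=1}^B\psi_v(y)\,\big((2v+s),\,(2v+s)^2,\,\dots,\,(2v+s)^{2MN-1}\big).$$

For $\mu=\sum_nw_n\delta_{(y_n,s_n)}$, the vector $\int g\,d\mu$ lists the moments of orders $1,\dots,2MN-1$ of

$$\nu=\sum_{n,v}w_n\psi_v(y_n)\,\delta_{2v+s_n}.$$

This is a probability measure on $\mathbb R$ with at most $MN$ atoms. If $\int g\,d\mu=\int g\,d\mu'$, then $\nu-\nu'$ has at most $2MN$ atoms and its moments of orders $0,\dots,2MN-1$ vanish. By the Vandermonde determinant, $\nu=\nu'$.

Let $u$ be $1$-Lipschitz, and let $y^{(v)}$ be the position of vertex $v$. On the disjoint intervals $[2v,2v+1]$ define $\tilde u(2v+s)=u(y^{(v)},s)$. Then $|\int u\,d\mu-\int\tilde u\,d\nu|\le1/J$, and the same holds for $\mu'$ and $\nu'$. Hence $W_1(\mu,\mu')\le2/J$. Uniform continuity of $f$ and Lemma A.7 finish the proof. ∎

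*Proof of Corollary 3.5.* Start from a continuous approximation of the form (1). By Cybenko's theorem [14], on any compact set $g_k$ is a uniform limit of maps $C_k\sigma(A_kx+b_k)$, where $C_k$ has $L_k$ rows. Since $h$ is uniformly continuous on compact sets, substituting these maps changes (1) arbitrarily little. Now approximate $h(z_1,\dots,z_K)$ by $c^\top\sigma(b+\sum_kH_kz_k)$ on the resulting compact set of sums, and put $U_k=H_kC_k$. ∎

## Appendix B. Proof of Theorem 4.1

All cohomology has coefficients in $\mathbb F_2$. Let $B_n$ be the space of unordered $n$-point subsets of $\mathbb R^m$. Let $\xi_n$ be the vector bundle over $B_n$ whose fiber consists of the real functions on the subset. We use two published facts.

- **(F1)** If $n$ is a power of two, then $w_{n-1}(\xi_n)^{m-1}\ne0$ [10, 11].
- **(F2)** If $P\ge m$ is a power of two, then the total Stiefel–Whitney class satisfies $w(\xi_n)^P=1$ [9, 12].

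Both are trivial when $m=1$ or $n=1$.

**Lemma B.1** *[Standard parametrized Borsuk–Ulam theorem].* Let $E$ be a vector bundle of rank $d$ over a finite complex, and suppose that $w(E)^{-1}$ is nonzero in degree $j$. If $L<d+j$, then every continuous fiberwise odd map from the sphere bundle of $E$ to $\mathbb R^L$ has a zero.

*Proof.* A map without zeros gives a nowhere zero section of $L$ copies of the tautological line bundle on the projective bundle of $E$. The first Stiefel–Whitney class $\tau$ of that line bundle then satisfies $\tau^L=0$. But the integral of $\tau^{d-1+j}$ along the fiber is the degree-$j$ part of $w(E)^{-1}$, which is nonzero. Hence $L\ge d+j$. ∎

*Proof of Theorem 4.1.* Write $N$ as a sum of $\alpha(N)$ distinct powers of two, $N=\sum_l n_l$. Realize the spaces $B_{n_l}$ in disjoint open cubes of $\mathbb R^m$. Their product parametrizes $N$-point sets and carries the bundle $\xi=\bigoplus_l\xi_{n_l}$.

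Each $\xi_{n_l}$ has a trivial line summand, given by the constant functions. So the part of $w(\xi)^{m-1}$ in degree

$$j=(m-1)(N-\alpha(N))$$

is the cross product of the classes in (F1), and it is nonzero. Choose a finite complex $Z$, mapping to the product, on which this class pulls back nontrivially. The sets parametrized by $Z$ are bounded and uniformly separated.

(a) Put $M'=S-m+1$. Since $m\le P\le2m-1$, we have $1\le M'\le M$. Let $E$ be the sum of $M'$ copies of $\xi$ over $Z$. By (F2),

$$w(E)^{-1}=w(\xi)^{S-M'}=w(\xi)^{m-1}.$$

View $\mathbb R^m$ and $\mathbb R^{M'}$ as the spans of the first coordinates of $\mathbb R^M$. A point of the sphere bundle gives a set $\{z_n\}\subset\mathbb R^m$ and vectors $v_n\in\mathbb R^{M'}$, not all zero. For a small fixed $\rho>0$, the sets

$$X^\pm=\{z_n\pm\rho v_n\}_{n=1}^N$$

are different, and each has distinct keys in the first $m$ coordinates. Let $\Omega$ consist of all orderings of all these sets.

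The difference of the sums of $g$ over $X^+$ and $X^-$ is continuous and fiberwise odd. By Lemma B.1 it has a zero whenever

$$L<M'N+j=SN-(m-1)\alpha(N).$$

Let $f$ list the moments of degree at most $2N$ of the empirical measure. Polynomials of this degree interpolate arbitrary values at $2N$ points, so $f(X^+)\ne f(X^-)$. By compactness, $\|f(X^+)-f(X^-)\|\ge2c$ on the whole sphere bundle, for some $c>0$ that does not depend on $g$. At a zero, (1) takes the same value on $X^+$ and $X^-$, so its error is at least $c$.

(b) Take $m=M$. Let $\xi^0\subset\xi$ be the subbundle of functions with sum zero, and let $E$ be the sum of $\xi^0$ and $M$ copies of $\xi$. Its rank is $(M+1)N-1$, and (F2) gives $w(E)^{-1}=w(\xi)^{M-1}$.

A point of the sphere bundle now also gives numbers $t_n$ with $\sum_nt_n=0$. For small fixed $\rho>0$, the formula

$$\mu^\pm=\sum_n\Big(\frac1N\pm\rho t_n\Big)\delta_{z_n\pm\rho v_n}$$

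defines two different probability measures. The argument of (a) applies to $\int g\,d(\mu^+-\mu^-)$, with the same moment target, whenever

$$L<(M+1)N-1+j=2MN-1-(M-1)\alpha(N).$$

Finally, we use an additional neighbor to select among the components of the target, an idea also used in [7]. Add a second type with one neighbor $t\in[0,1]$, and replace $f=(f_1,\dots,f_q)$ by the scalar target $\sum_lf_l\,t^{l-1}$. Two inputs of the first type with equal sums produce equal outputs for every $t$. By equivalence of norms on polynomials of degree less than $q$, their target values differ by at least a fixed positive amount for some $t$. ∎
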